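\documentclass[10pt,letterpaper]{article}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open Problem}

\newcommand{\PA}{\mathsf{PA}}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\WO}{\mathrm{WO}(\varepsilon_0)}
\newcommand{\Brk}{\mathrm{Break}}
\newcommand{\Cons}{\mathrm{Conv}}

\title{\bfseries Optimal Learning Beyond Peano Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Kang propose that a machine learns only when it converges to the truth and can derive its convergence in a formal system of arithmetic. We show that, for Peano arithmetic ($\PA$), the second demand can exclude the best possible learner. A machine forecasts the next symbol of a sequence from a known corpus, and it minimizes its worst-case total loss. Whenever that loss is finite, the machine is exactly right from some round on. For unbounded losses, such as the logarithmic loss, this is elementary. For every bounded loss it is equivalent to the well-foundedness of $\varepsilon_0$, and so is any prescribed rate of convergence. Under the Brier score, the machine that samples from the optimal forecast is almost surely consistent, but $\PA$ cannot prove this, however the machine is programmed. Our main result is a finite form of this incompleteness, with a sharp threshold. On finite corpora, an optimal machine with total loss at most $m$ can keep its loss above a scaling law $t^{-\beta}/m$ only for a time bounded in terms of $m$ and $\beta$. For a class of losses that includes the Brier score and the absolute loss, $\PA$ proves this statement if and only if $\beta\le1$. For $\beta>1$, the time outgrows every function that $\PA$ proves total.
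\end{abstract}

\section{Introduction}

\citet{KK} put two conditions on a learning machine. The \emph{Truth Condition} says that its estimates converge to the true probability. The \emph{Assurance Condition} says that it can derive this convergence in a formal system of arithmetic, to which its observations have been added as definitions. It is natural to ask whether the limits of arithmetic itself can separate the two. G\"odel's theorem gives artificial examples at once, such as a machine that starts to misbehave when it finds a contradiction in the axioms. But nobody would build that machine, and deleting one instruction repairs it. The real question is whether there is a machine that we have reason to build, that converges, and whose convergence is underivable for \emph{every} program that implements it.

We show that the minimax optimal predictor of the next symbol is such a machine. Its definition involves a set of strings and a loss function, and no notion from logic. The incompleteness appears already on finite corpora, the domain that Kim and Kang single out as learnable, and it governs how long a scaling law can last there.

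Throughout, the alphabet is binary and the loss treats the two symbols alike. The sequence to be predicted is an arbitrary member of the corpus, with no independence or mixing assumption. Its true conditional probabilities are therefore $0$ or $1$.

\paragraph{Contributions.} There are three.

1. \textit{Exact learning, for every loss} (Section~\ref{sec:opt})

The optimal forecaster is eventually exactly right (Theorem~\ref{thm:exact}), because the possible optimal losses form a well-ordered set. For every bounded loss, the part of this set below the integer $m$ has as its order type a tower of exactly $m$ $\omega$'s (Theorem~\ref{thm:type}).

The minimax recursion we use is standard \citep{CL}. \citet{FHMM} use it, with the absolute loss, to find the optimal randomized learner in Littlestone's model. For that loss the recursion is the operation that generates the \emph{fusible numbers}, and the closest earlier work is that of \citet{ENX}. They prove that these numbers have order type $\varepsilon_0$, that their gaps shrink faster than $\PA$ can prove, and that several statements about them are independent of $\PA$. So for the absolute loss, the well-ordering and the total order type are theirs. Their lower bounds use the linearity of the operation. \citet{BNP} treat linear operations in more variables, and they record Friedman's observation that Kruskal's theorem gives well-ordering, which we use. Our lower bounds need new arguments, since the recursion of a general loss is not linear. The ordinal $\varepsilon_0$ has also appeared in learning theory as the order type of a hierarchy of success probabilities \citep{Amb}.

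2. \textit{Truth without assurance} (Section~\ref{sec:assure})

For every bounded loss, exact learning is equivalent to the well-foundedness of $\varepsilon_0$ (Theorem~\ref{thm:reverse}). For the Brier score, almost sure consistency already has this strength, and no program for the optimal machine has a consistency proof in $\PA$ (Theorem~\ref{thm:machine}). Earlier incompleteness results in learning rest on the continuum hypothesis \citep{BHMSY} or on Kolmogorov complexity \citep{Legg}. Ours concern a true convergence theorem for a standard learner.

3. \textit{A sharp threshold for scaling laws} (Section~\ref{sec:scale})

The statement that an optimal learning curve must drop below $t^{-\beta}/m$ within a bounded time is true for all $\beta$, and provable in $\PA$ exactly when $\beta\le1$ (Theorem~\ref{thm:scale}). This is a statement in the manner of \citet{PH}, with a phase transition of the kind that \citet{Wei} found for sequences of ordinals and trees. The main new tool is a density estimate for optimal losses that uses convexity alone (Lemma~\ref{lem:dense}).

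\section{Machine Learning as Optimal Forecasting}
\label{sec:opt}

We define in turn what the machine knows, how it is scored, and when it is optimal.

\begin{definition}[Corpus]
A \textbf{corpus} is a nonempty set $K$ of finite binary strings, called \textbf{records}, that is closed under prefixes and in which every record has a proper extension. A \textbf{path} is an infinite sequence $y_1y_2\dots$ whose prefixes are all records. The corpus is \textbf{finite} if its paths are finitely many strings, each padded with zeros.
\end{definition}

\begin{definition}[Loss]
A \textbf{loss} is a continuous, strictly increasing function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(0)=0$. It is \textbf{bounded} if $\varphi(1)<\infty$, and we then scale it so that $\varphi(1)=1$. A \textbf{forecaster} is a map $\Pi:K\to[0,1]$. In round $t$ it gives the symbol $1$ the probability $\Pi_t=\Pi(y_1\dots y_{t-1})$, and it loses $\ell_t=\varphi(|\Pi_t-y_t|)$.
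\end{definition}

The absolute loss $\varphi(r)=r$ and the Brier score $\varphi(r)=r^2$ are bounded. The logarithmic loss $\varphi(r)=-\ln(1-r)$ is not.

\begin{definition}[Optimal Forecaster]
The \textbf{value} $V(\sigma)$ of a record $\sigma$ is the infimum, over forecasters, of the supremum of the total loss after $\sigma$ over the paths through $\sigma$. The value $V(K)$ is that of the empty record. A forecaster is \textbf{optimal} if it attains $V(\sigma)$ at every record $\sigma$.
\end{definition}

Optimality is thus required after every history, as in the anytime optimality of \citet{HB}. When $V(K)<\infty$ there is exactly one optimal forecaster (Lemma~\ref{lem:bell}), and $\Pi_t$ and $\ell_t$ will refer to it. If only one symbol can follow $\sigma$, it predicts that symbol. If both can, it chooses the minimizing $p$ in
\begin{equation}\label{eq:g}
V(\sigma)=g\bigl(V(\sigma0),V(\sigma1)\bigr),\qquad
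g(a,b):=\min_{0\le p\le1}\max\{\varphi(p)+a,\ \varphi(1-p)+b\}.
\end{equation}
For the logarithmic loss, $g(a,b)=\ln(e^a+e^b)$, and the forecast is a ratio of counts. This is the estimator in the case study of \citet{KK}, with each sentence counted once. For a bounded loss, infinite corpora can have finite value. For example, the strings with at most $m$ ones form a corpus of value $m$.

\begin{theorem}[Exact Learning]\label{thm:exact}
Let $\varphi$ be any loss and let $V(K)<\infty$. On every path of $K$, the optimal forecaster satisfies $\Pi_t=y_t$ for all sufficiently large $t$.
\end{theorem}

\noindent In words: the machine eventually gives probability exactly $1$ to the symbol that comes next. That $\Pi_t-y_t\to0$ is obvious, because the losses have a finite sum. The theorem says that the sum has only finitely many nonzero terms. Each nonzero term lowers the value of the record, and the values cannot descend forever. The next theorem measures how much room they have. Put $\omega_0=1$, $\omega_{m+1}=\omega^{\omega_m}$ and $\varepsilon_0=\sup_m\omega_m$.

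\begin{theorem}[The Possible Values]\label{thm:type}
The set $W$ of finite values of corpora is well ordered. If the loss is unbounded, $W$ has order type $\omega$. If the loss is bounded, $W\cap[0,m)$ has order type $\omega_m$ for every integer $m\ge1$, and so $W$ has order type $\varepsilon_0$.
\end{theorem}

\noindent The set $W$ depends on the bounded loss, but these order types do not. Each further unit of loss costs one ordinal exponentiation.

\section{Beyond Derivable Convergence: The Strength of Assurance}
\label{sec:assure}

The axioms are a parameter of the framework of \citet{KK}. We take them to be those of $\PA$. Their empirical definitions form a conservative extension, so an arithmetical sentence that $\PA$ does not prove remains underivable after any finite number of observations. To speak of arbitrary corpora and paths we use $\ACA$, the standard conservative extension of $\PA$ by set variables \citep{Sim}. We write $\WO$ for the statement that there is no infinite descending sequence of Cantor normal forms below $\varepsilon_0$. It is not provable in $\ACA$.

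A language model usually samples its output from its forecast. Accordingly, the \emph{sampling machine} guesses $\hat y_t=1$ with probability $\Pi_t$ and $\hat y_t=0$ otherwise, independently in each round. It is \emph{consistent} on a path if it meets the Truth Condition $\hat y_t-y_t\to0$ with probability $1$. By the Borel--Cantelli lemmas, this means that $\sum_t|\Pi_t-y_t|<\infty$, and we formalize it in that way.

\begin{theorem}[The Strength of Convergence]\label{thm:reverse}
The following is provable in $\ACA$. Let $\varphi$ be a bounded loss and let $r_t>0$ tend to $0$. Then these statements are equivalent:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $\WO$.
\item On every path of every corpus of finite value, $\ell_t=0$ for all large $t$.
\item On every path of every corpus of finite value, $\ell_t=O(r_t)$.
\end{enumerate}
For the Brier score they are also equivalent to:
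\begin{enumerate}[label=(\alph*),start=4,topsep=2pt]
\item On every path of every corpus of finite value, the sampling machine is consistent.
\end{enumerate}
For an unbounded loss, (b) holds outright.
\end{theorem}

So the system proves that the loss tends to $0$, but it proves no rate of convergence for all corpora, however slow. The next theorem is about one machine and one first-order sentence. As in \citet{KK}, a machine outputs a real number by returning an index of a program that approximates it.

\begin{theorem}[A Consistent Machine without Assurance]\label{thm:machine}
Take the Brier score. There are finite corpora $K_1,K_2,\dots$, each containing the path $000\dots$, such that $V(K_d)\le d+1$ and the relation $\sigma\in K_d$ is primitive recursive. For a Turing machine $M$, let $\Cons(M)$ be the sentence
\begin{quote}
for every $d$, on the path $000\dots$ of $K_d$, $M$ returns a probability in every round, and sampling from these probabilities is consistent.
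\end{quote}
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item For some $M$, $\PA$ proves that $M$ computes the optimal forecast from $d$ and the record.
\item For every $M$ that computes the optimal forecast, $\Cons(M)$ is true. It is not provable in $\PA$, even with all true $\Pi_1$ sentences added.
\end{enumerate}
\end{theorem}

\noindent In words: the machine is provably optimal, and its probability of converging is $1$, but it has no derivation of the latter fact. Reprogramming does not help. Nor does the assumption that arithmetic is consistent, which is a $\Pi_1$ sentence. Kim and Kang treat assigning probability $1$ to convergence and deriving convergence as one condition. Here the two differ.

\section{Bounding the Life of a Scaling Law: A Case Study on Finite Corpora}
\label{sec:scale}

The corpora of Theorem~\ref{thm:machine} are built from ordinals. We now give a first-order statement that refers to no special corpus. A scaling law describes a loss that decays like a power of the amount of data \citep{Kap}. We ask how long the loss of an optimal machine can stay on or above such a curve.

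\begin{definition}[Breakdown]
Let $\theta(1),\theta(2),\dots$ lie in $(0,1]$. The statement $\Brk(\theta)$ is:
\begin{quote}
For every integer $m\ge1$ there is $N$ such that, for every finite corpus of value at most $m$ and every record in it of length $N$, the optimal forecaster has $\ell_t<\theta(t)/m$ in some round $t\le N$.
\end{quote}
We write $N_\theta(m)$ for the least such $N$.
\end{definition}

For a bounded loss, put
\[
j(u):=\varphi\bigl(1-\varphi^{-1}(1-u)\bigr),\qquad 0\le u\le1 .
\]
A forecaster that wants to lose at most $1-u$ on one symbol must accept a loss of $j(u)$ on the other. The function $j$ is an increasing homeomorphism of $[0,1]$.

\begin{definition}[Regular Loss]
A computable bounded loss is \textbf{regular} if $j$ is convex, if $j(u)\ge(u/2)^C$ for some integer $C\ge1$, and if $\ACA$ proves that it is a bounded loss with these two properties.
\end{definition}

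The function $j$ is convex whenever $\varphi$ is. So $\varphi(r)=r^q$ is regular for every rational $q\ge1$, since then $j(u)\ge(u/q)^q$. We write $2_0(x)=x$ and $2_{s+1}(x)=2^{2_s(x)}$.

\begin{theorem}[The Threshold]\label{thm:scale}
Let $\varphi$ be regular, and let $\theta$ be, provably in $\ACA$, a computable sequence in $(0,1]$.
\begin{enumerate}[label=(\arabic*),topsep=2pt,itemsep=0pt]
\item $\Brk(\theta)$ is true.
\item If $\ACA$ proves $\sum_t\theta(t)=\infty$, then $\PA$ proves $\Brk(\theta)$.
\item Suppose that, for some $s$, $\ACA$ proves that $\sum_{t\ge2_s(n)}\theta(t)\le1/n$ for all $n\ge1$. Then $\PA$ does not prove $\Brk(\theta)$, even with all true $\Pi_1$ sentences added. Moreover, $N_\theta$ eventually exceeds every provably total computable function of $\PA$.
\end{enumerate}
In particular, for rational $\beta>0$, $\PA$ proves $\Brk(t^{-\beta})$ if and only if $\beta\le1$.
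\end{theorem}

\noindent At $\beta=1$ the law breaks down within $\lceil e^{m^2}\rceil$ rounds, because the machine would otherwise exceed its total loss. At $\beta=1.001$ it still breaks down, but no function that $\PA$ proves total bounds the time. The same is true of the curve $1/(t\ln^2(t+2))$. For these curves, arithmetic proves the breakdown only when adding up the losses already does.

\section{Conclusion}

The Assurance Condition is a real restriction, and its cost can be measured. For optimal forecasting under an unbounded loss, arithmetic proves exact convergence. Under any bounded loss, exact convergence has precisely the strength of $\WO$. Under the Brier score, so does the statistical consistency of the sampling machine. A theory that requires these convergence statements to be derived must therefore either accept induction up to $\varepsilon_0$ or settle for learners that are only nearly optimal. Appendix~\ref{app:rem} shows that the second option is available and says what remains open.

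\appendix

\section{Technical Proofs}

\subsection*{Preliminaries}

We use four known results.

\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item A binary tree is a leaf or a pair $(T_0,T_1)$ of binary trees. Embedding is defined by three rules: a leaf embeds in every tree; $S$ embeds in $(T_0,T_1)$ if it embeds in some $T_i$; and $(S_0,S_1)$ embeds in $(T_0,T_1)$ if each $S_i$ embeds in $T_i$. In every infinite sequence of binary trees, some tree embeds in a later one \citep{Kru}. This follows from $\WO$ in $\ACA$, by de Jongh's ordinal assignment \citep[Section~6]{Fre}.

\item The image of a finite product of well-orders under a coordinatewise nondecreasing real function is well ordered. Its type is at most the natural product of the types of the factors \citep{dJP}. The natural product of $\omega^\mu$ and $\omega^\nu$ is $\omega^{\mu\oplus\nu}$, where $\oplus$ is the natural sum.

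\item $\ACA$ and $\PA$ prove the same arithmetical sentences \citep{Sim}. Adding true $\Pi_1$ sentences to $\PA$ adds no provably total computable function \citep[Section~3]{Fre}.

\item On Cantor normal forms, put $(\alpha+1)[n]=\alpha$, $(\beta+\omega^{\gamma+1})[n]=\beta+\omega^\gamma n$, and $(\beta+\omega^\lambda)[n]=\beta+\omega^{\lambda[n]}$ for limit $\lambda$. For $d\ge1$, the \emph{$d$-th descent} is $\alpha_0=\omega_{d-1}$, $\alpha_{i+1}=\alpha_i[i+2]$. It stops at the index $L(d)$ with $\alpha_{L(d)}=0$. The function $L$ eventually exceeds every provably total computable function of $\PA$, since $L(d)+2$ is at least the Hardy value $H_{\omega_{d-1}}(2)$ (\citealp{BW}; \citealp[Lemma~3.5]{ENX}).
\end{enumerate}

Put $c=\varphi(1/2)$ and $f_b(x)=g(x,b)$. By \eqref{eq:g}, the function $g$ is symmetric and nondecreasing, and $g(a+r,b+r)=g(a,b)+r$. So it is $1$-Lipschitz in the maximum norm. Also $g(a,b)\ge\max(a,b)$ and $g(a,a)=a+c$.

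Give a leaf the value $0$, and a pair of trees with values $a,b$ the value $g(a,b)$. Let $U$ be the set of values of binary trees and $\overline U$ its closure. By induction, a tree of height $n$ has value at least $f_0^n(0)$.

\begin{lemma}\label{lem:bell}
If $V(K)<\infty$, then \eqref{eq:g} holds at records with two continuations, and $V(\sigma)=V(\sigma y)$ at records with the single continuation $y$. There is a unique optimal forecaster, and
\begin{equation}\label{eq:drop}
\varphi(|\Pi(\sigma)-y|)\le V(\sigma)-V(\sigma y)\qquad(\sigma y\in K).
\end{equation}
The values of finite corpora are the elements of $U$, and $U\subseteq W\subseteq\overline U$.
\end{lemma}

\begin{proof}
Let $V^n(\sigma)$ be the value when only the next $n$ rounds count. Backward induction gives $V^0=0$, and $V^{n+1}(\sigma)$ equals $g(V^n(\sigma0),V^n(\sigma1))$ or $V^n(\sigma y)$ in the two cases. So $V^n(\sigma)\in U$, and it increases to a limit $V^\infty(\sigma)\le V(\sigma)$ that satisfies the same recursion. The forecaster that takes the minimizing $p$, or the forced symbol, satisfies \eqref{eq:drop} for $V^\infty$. Summing along paths shows that $V=V^\infty$ and that this forecaster is optimal.

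Any optimal forecaster satisfies \eqref{eq:drop}, since its worst-case loss after $\sigma y$ is $V(\sigma y)$. This determines it, because the maximum of a strictly increasing and a strictly decreasing function has one minimizer. Finally, the branching records of a finite corpus form a binary tree of the same value, and every binary tree arises in this way.
\end{proof}

\begin{lemma}\label{lem:f}
Let $\varphi$ be bounded.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item $f_b$ is the identity on $[b+1,\infty)$. It maps $[b-1,b+1]$ increasingly onto $[b,b+1]$, with inverse $v\mapsto v-j(b+1-v)$. The iterates of any $x<b+1$ increase strictly to $b+1$.
\item Suppose $\sigma0,\sigma1\in K$, $V(\sigma1)=b$ and $V(\sigma)\le b+1-w$, where $0<w\le1$. Then the optimal forecaster loses at least $j(w)$ if $0$ follows $\sigma$.
\item If $j$ is convex, then $j(u)\le u$ and $j$ is $2$-Lipschitz on $[0,1/2]$. Also $f_b$ is convex on $[b-1,b+1]$, and its chords within $[b,b+1]$ have slope at least $1/2$.
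\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x\ge b+1$ take $p=0$. For $v\in[b,b+1]$ take $p$ with $\varphi(1-p)=v-b$, and put $x=v-\varphi(p)=v-j(b+1-v)$. Both terms in the definition of $g(x,b)$ then equal $v$, so $f_b(x)=v$. There is no fixed point below $b+1$, which gives the last claim.

(ii) By \eqref{eq:drop}, the forecast $p$ has $\varphi(1-p)\le1-w$. Hence $\varphi(p)\ge j(w)$.

(iii) The claims about $j$ follow from $j(0)=0$ and $j(1)=1$. The inverse of $f_b$ is concave and increasing, so $f_b$ is convex. Symmetry and translation give $f_b(b+r)=f_b(b-r)+r$. So every chord centered at $b$ has slope $1/2$, and chords to the right of $b$ are at least as steep.
\end{proof}

A \emph{comb} is a corpus consisting of the path $000\dots$ together with \emph{teeth}. In certain rounds of that path the symbol $1$ is also allowed, and it leads into a finite corpus, whose value is the value of the tooth. For a bounded loss, if all teeth after the record $0^t$ have value at most $b$, then
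\begin{equation}\label{eq:comb}
V(0^t)\le b+1,
\end{equation}
because one may forecast $0$ until the first $1$ appears.

\subsection*{Proof of Theorem~\ref{thm:exact}}

If $S$ embeds in $T$, the value of $S$ is at most that of $T$. This follows by induction on the three rules, since $g$ is nondecreasing and $g\ge\max$. By (F1), $U$ has no infinite descending sequence. Neither has $\overline U$: if $x_0>x_1>\cdots$ lay in $\overline U$, each interval $(x_{2i+2},x_{2i})$ would meet $U$. Along a path the values are nonincreasing and lie in $\overline U$, so they are eventually constant. By \eqref{eq:drop}, the losses are then $0$. \qed

\subsection*{Proof of Theorem~\ref{thm:type}}

We have just seen that $W\subseteq\overline U$ is well ordered. If $\varphi$ is unbounded, then $f_0(x)>x$ for every $x$, so $f_0^n(0)\to\infty$. Only finitely many trees then have value below a given bound, and $W=U$ has type $\omega$. From now on $\varphi$ is bounded.

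\paragraph{Step 1. The lower bound.}
We construct strictly increasing maps
\[
e_d:\omega_d\to U\cap[d-1,d).
\]
Put $e_1(n)=f_0^n(0)$. Given $e_d$, put $x_0=e_d(0)$, and for $\alpha<\omega_d$ put $a_\alpha=e_d(\alpha)$ and $b_\alpha=e_d(\alpha+1)$. By Lemma~\ref{lem:f}(i) there is $k_\alpha$ such that $\Phi_\alpha:=f_{b_\alpha}^{k_\alpha}$ satisfies
\begin{equation}\label{eq:k}
\Phi_\alpha(x_0)>1+\tfrac12(a_\alpha+b_\alpha).
\end{equation}
Since $x_0>b_\alpha-1$, each $\Phi_\alpha$ is strictly increasing on $[x_0,\infty)$. For $\gamma=\omega^{\beta_1}+\dots+\omega^{\beta_n}<\omega_{d+1}$, with $\beta_1\ge\dots\ge\beta_n$, put
\[
E(\gamma)=\Phi_{\beta_1}\circ\dots\circ\Phi_{\beta_n}(x_0),\qquad E(0)=x_0 .
\]
These numbers lie in $U$. Induction on $n$ gives
\begin{equation}\label{eq:window}
1+\tfrac12(a_{\beta_1}+b_{\beta_1})<E(\gamma)<1+b_{\beta_1}\qquad(\gamma>0).
\end{equation}

Let $\gamma<\gamma'$. Remove their common initial terms, leaving $\delta<\delta'$, and let $\alpha$ be the leading exponent of $\delta'$. Either $\delta=0$, or the leading exponent $\beta$ of $\delta$ is below $\alpha$, in which case $b_\beta\le a_\alpha$. In both cases
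\begin{equation}\label{eq:sep}
E(\delta)\le1+a_\alpha,\qquad E(\delta')>1+a_\alpha+\tfrac12(b_\alpha-a_\alpha).
\end{equation}
The maps belonging to the common terms are strictly increasing, so $E(\gamma)<E(\gamma')$. Put $e_{d+1}(\gamma)=E(\gamma+1)$. By \eqref{eq:window}, its values lie in $(d,d+1)$. Hence $W\cap[0,m)$ has type at least $\omega_m$.

\paragraph{Step 2. Reduction of the upper bound.}
Let $o(x)$ be the type of $U\cap[0,x)$. We prove, by induction on $m$,
\begin{equation}\label{eq:upper}
o(x)<\omega_m\quad\text{for all }x<m .
\end{equation}
For a given $m$, this implies the same bound for $\overline U\cap[0,x)$. Indeed, sending each point to the next larger element of $U$ is strictly increasing on $\overline U$. By Lemma~\ref{lem:f}(i), $m$ is a limit of $U$ from below, so this map sends $[0,x)$ into $[0,x')$ for some $x'<m$. Thus \eqref{eq:upper} shows that $W\cap[0,m)$ has type at most $\omega_m$.

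For $m=1$, \eqref{eq:upper} holds because $f_0^n(0)\to1$. Assume it for $m$. We prove $o(x)<\omega_{m+1}$ for $x<m+1$ by induction on $\lceil x/c\rceil$. We may assume $x>1$. The set $A=U\cap[0,x-c)$ then contains $0$, and it has type at most $\omega^\rho$ for some $\rho$ with $1\le\rho<\omega_m$.

Every $u\in U\cap[0,x)$ is the end of a chain
\[
0=u_0<u_1<\dots<u_q=u,\qquad u_{i+1}=f_{b_i}(u_i),\quad b_i\in A,\quad b_i\le u_i<b_i+1 .
\]
To see this for $u>0$, take a smallest tree of value $u$, so that $u=g(u',b)$ with $b\le u'<u$. Then $u\ge b+c$, so $b\in A$, and $u'<b+1$ because $u'<u$. Continue with $u'$.

\paragraph{Step 3. One interval.}
The set $Z=\bigl((\overline U+1)\cap[0,x)\bigr)\cup\{x\}$ is closed and well ordered. List it as $(z_\xi)_{\xi\le\lambda}$, so that $z_0=1$, $z_\lambda=x$ and $\lambda<\omega_m$. Let $\mu_\xi$ be least with $o(z_\xi)\le\omega^{\mu_\xi}$. Then $\mu_0=1$, and $\mu_\xi$ is continuous at limits.

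Fix $\xi<\lambda$, and let $b<b'$ be the first two elements of $U$ above $z_\xi-1$. Then $z_{\xi+1}\le b+1$. Take $u\in U\cap[z_\xi,z_{\xi+1})$, and let $u_*$ be the last term of its chain below $z_\xi$. Every step after the one that leaves $u_*$ has $b_i=b$ or $b_i\ge b'$. A step of the second kind ends below $b+1$, so by Lemma~\ref{lem:f}(i) its length is at least $j(b'-b)$. The number of such steps is therefore bounded by some $n$ independent of $u$. Hence
\[
u=f_b^{k_n}\circ f_{a_n}\circ\dots\circ f_b^{k_0}\circ f_{a_0}(u_*),\qquad a_i\in A,\quad k_i<\omega,
\]
where unused places are filled with $a_i=k_i=0$. The right side is nondecreasing in $u_*$ and in every $a_i$ and $k_i$. By (F2), $\mu_{\xi+1}\le\mu_\xi\oplus\nu_\xi$, where $\nu_\xi$ is a finite natural sum of copies of $\rho+1$.

\paragraph{Step 4. All intervals.}
If $m=1$, then $\rho$ and $\lambda$ are finite, and so is $\mu_\lambda$. If $m\ge2$, choose a power $\kappa$ of $\omega$ with $\rho<\kappa<\omega_m$. Every $\nu_\xi$ is below $\kappa$, so transfinite induction gives $\mu_\xi<\kappa\cdot(\xi+1)$. The ordinals below $\omega_m$ are closed under multiplication, so again $\mu_\lambda<\omega_m$. In both cases $o(x)\le\omega^{\mu_\lambda}<\omega_{m+1}$. \qed

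\subsection*{Proof of Theorem~\ref{thm:reverse}}

We work in $\ACA$. The values $V(\sigma)$ exist as monotone limits, and the proofs of Lemmas~\ref{lem:bell} and~\ref{lem:f} go through. If $\varphi$ is unbounded, a record that passes $n$ branchings forces $V(K)\ge f_0^n(0)$. So every path has a last branching, and (b) holds.

Let $\varphi$ be bounded. The proof of Theorem~\ref{thm:exact}, with (F1), derives (b) from (a). Clearly (b) implies (c) and (d).

Now suppose that (a) fails, so that for some $d$ there is an infinite sequence $\omega_d>\alpha_0>\alpha_1>\cdots$. A tree of value $e_d(\alpha)$ is produced by a procedure recursive in $\varphi$, which searches for verifications of the strict inequality \eqref{eq:k}. That the procedure halts and has the properties in Step~1 above is an arithmetical statement, proved by induction on $d$. So we have finite corpora with strictly decreasing values $b_i=e_d(\alpha_i)$ in $[d-1,d)$.

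\paragraph{Step 1. Statement (c) fails.}
Put $w_i=b_i+1-f_{b_i}(b_{i+1}+1)$, which lies in $(0,1]$. Choose rounds $t_0<t_1<\cdots$ with $(i+1)\,r_{t_i}<j(w_i)$, and form the comb with a tooth of value $b_i$ in round $t_i$. Its value is at most $d+1$. On the path $000\dots$, the value after round $t_i$ is at most $b_{i+1}+1$ by \eqref{eq:comb}. So the value before that round is at most $b_i+1-w_i$. By Lemma~\ref{lem:f}(ii), $\ell_{t_i}\ge j(w_i)>(i+1)\,r_{t_i}$.

\paragraph{Step 2. Statement (d) fails for the Brier score.}
Here, if $u=b+1-x\in[0,2]$, the minimizer for $g(x,b)$ is $p=u/2$, and $b+1-f_b(x)=u-u^2/4$. Choose integers $\Delta_i\ge1/(b_i-b_{i+1})$. Form the comb whose $i$-th \emph{block} consists of $8\Delta_i$ consecutive teeth of value $b_i$. Its value is at most $d+1$.

Read block $i$ backwards along $000\dots$. The forecasts are $u_0/2,u_1/2,\dots$, where $u_{l+1}=u_l-u_l^2/4$. The value after the block lies in $[b_{i+1},b_{i+1}+1]$, so $1/\Delta_i\le u_0\le2$. The map $u\mapsto u-u^2/4$ is increasing on $[0,2]$ and sends $1/n$ to at least $1/(n+1)$. Hence $u_l\ge1/(\Delta_i+l)$, and
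\begin{equation}\label{eq:block}
\sum_{t\text{ in block }i}\Pi_t\ \ge\ \frac12\sum_{l<8\Delta_i}\frac1{\Delta_i+l}\ \ge\ \frac{\ln9}2\ >\ 1 .
\end{equation}
So $\sum_t|\Pi_t-y_t|=\infty$ on this path. \qed

\subsection*{Proof of Theorem~\ref{thm:machine}}

We first make the maps $e_d$ quantitative. Define the size of an ordinal by $|0|=0$ and $|\omega^{\beta_1}+\dots+\omega^{\beta_n}|=\sum_i(1+|\beta_i|)$.

\begin{lemma}\label{lem:sep}
Let $\varphi$ be regular. The maps $e_d$ can be chosen so that a tree of value $e_d(\alpha)$ is primitive recursive in $(d,\alpha)$, and so that for some integer $B\ge1$ the $d$-th descent satisfies
\[
e_d(\alpha_i)-e_d(\alpha_{i+1})\ge1/\Delta_i,\qquad \Delta_i:=2_{Bd}\bigl(d\,(i+2)!+d\bigr).
\]
This is provable in $\ACA$.
\end{lemma}

\begin{proof}
Put $D_1(n)=\lceil1/c\rceil2^n$, and $D_{d+1}(n)=2D\cdot2^{2n(4D)^C}$ where $D=D_d(n+1)$. We show by induction on $d$ that distinct ordinals below $\omega_d$ of size at most $n$ have images at least $1/D_d(n)$ apart. For $d=1$ this follows from $e_1(1)=c$ and Lemma~\ref{lem:f}(iii).

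For the step, let $D'=D_d(|\alpha|+1)$, so that $b_\alpha-a_\alpha\ge1/D'$. An application of $f_{b_\alpha}$ that ends at or below $1+\frac12(a_\alpha+b_\alpha)$ advances by at least $j(1/(2D'))\ge(4D')^{-C}$. The total advance from $x_0$ is less than $2$. So \eqref{eq:k} holds with $k_\alpha=2(4D')^C$. This choice makes the trees primitive recursive.

Let $\gamma<\gamma'$ have size at most $n$, and apply \eqref{eq:sep} to $\gamma+1$ and $\gamma'+1$. Their exponents have size at most $n$. So the points $1+a_\alpha$ and $E(\delta')$ are at least $1/(2D)$ apart, and both lie in $[d,b_\alpha+1)$. The common terms apply at most $2n(4D)^C$ maps $f_b$, in nondecreasing order of $b$, with $b_\alpha\le b<d$. Each acts on points of $[b,b+1]$, so it shrinks their distance by a factor of at most $2$. This completes the induction.

For a suitable $B$ we have $D_1(n)\le2_B(n)$ and $D_{d+1}(n)\le2_B(D_d(n+1))$. Hence $D_d(n)\le2_{Bd}(n+d)$. Finally, $|\omega_{d-1}|=d$ and $|\alpha[n]|\le n|\alpha|$, so $|\alpha_i|\le d\,(i+1)!$. All the inductions are on arithmetical statements.
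\end{proof}

Let $K_d$ be the comb whose $i$-th block, for each term $\alpha_i$ of the $d$-th descent, has $8\Delta_i$ consecutive teeth of value $b_i=e_d(\alpha_i)$. It is finite because the descent stops, and its value is at most $d+1$. To decide whether a string of length $n$ lies in $K_d$ we need only the first $n$ terms of the descent. So membership is primitive recursive.

\paragraph{Part (1).}
Argue in $\ACA$, without assuming that the descent stops. The forecast is a computable function of the values, and values inside teeth are computable. It remains to compute $V(0^t)$. The numbers $V^n(0^t)$ approach it from below. For upper bounds, run the descent. If it stops, compute the value in the resulting finite corpus. Each time it produces a further term $\alpha_{i+1}$, with block $i$ beyond round $t$, replace the value after block $i$ by $b_{i+1}+1$ and apply \eqref{eq:g} backwards. By \eqref{eq:comb}, this is an upper bound.

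If the descent never stops, the $b_i$ decrease to a limit $b$. All values along $000\dots$ are then at least $\lim_nf_b^n(0)=b+1$. So the error of the upper bound is at most $b_{i+1}-b$, which tends to $0$. In either case, a search for close upper and lower bounds halts. Part (1) follows by (F3).

\paragraph{Part (2).}
The sentence $\Cons(M)$ is true by Theorem~\ref{thm:exact}. By Lemma~\ref{lem:sep}, inequality \eqref{eq:block} holds for every block but the last. So the following $\Pi_1$ sentence $\Psi$ is true:
\begin{quote}
For all $d,i,n$, if $\alpha_0,\dots,\alpha_i$ are nonzero, and the computations of the forecasts of $M$ in block $i$ to precision $2^{-n}$ halt with results $q_t$, then $\sum_t(q_t+2^{-n})\ge1$.
\end{quote}
From $\Psi$ and $\Cons(M)$, $\PA$ proves that every descent stops, since otherwise the sum of the forecasts would be unbounded. If $\Cons(M)$ followed from true $\Pi_1$ sentences in $\PA$, then $L$ would be provably total by (F3). This contradicts (F4). \qed

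\subsection*{Proof of Theorem~\ref{thm:scale}}

\paragraph{Parts (1) and (2).}
Suppose that for some $m$ there are counterexamples of every length. By \eqref{eq:drop}, their values give arbitrarily long sequences in the compact set $\overline U\cap[0,m]$ with $v_t-v_{t+1}\ge\theta(t)/m$. A diagonal subsequence gives an infinite such sequence, although $\overline U$ is well ordered. This proves (1).

For (2), choose $N$ with $\sum_{t\le N}\theta(t)>m^2$. A counterexample of length $N$ would have total loss above $m$. This argument takes place in $\ACA$, and $\Brk(\theta)$ is arithmetical, so (F3) applies.

\medskip
For (3), the descent provides a very long decreasing sequence of values, but their differences shrink too quickly to sustain the curve $\theta$. We remedy this by spending many rounds just below each value. The next lemma shows that, after a shift by a fixed integer, there are enough values there.

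\begin{lemma}[Local Density]\label{lem:dense}
Let $\varphi$ be bounded, with $j$ convex. For $x\ge-1$ put $G(x)=\inf\{u-x:u\in U,\ u>x\}$. For every $r$ there is an integer $k\ge0$ such that
\[
G(z+k-\eta)<1/2_r(1/\eta)\qquad\text{for all }z\in U\text{ and }0<\eta\le1 .
\]
For each fixed $r$, this is provable in $\ACA$.
\end{lemma}

\begin{proof}
The proof does not use the well-ordering of $U$. Since $U$ contains the nonnegative multiples of $c$, it meets $(x,x+1]$ for every $x\ge-1$. In particular $G\le1$.

\emph{Halving.} Take $b\in U\cap(x,x+1]$, and let $v$ be the first iterate of $b$ under $f_b$ that exceeds $x+1$. The step that reaches $v$ has length $j(b+1-v)\le b+1-v$. So $v-(x+1)\le b+1-v$, that is, $v-(x+1)\le(b-x)/2$. Hence
\begin{equation}\label{eq:half}
G(x+1)\le G(x)/2 .
\end{equation}

\emph{Contraction.} Let $b\in U$ and $w=b+1-x\in(0,1]$, and put $x'=x-j(w)$. The convex map $f_b$ sends $x'$ to $x$ and fixes $b+1$. The set $U\cap(x',b+1)$ is nonempty. For $u$ in it, $f_b(u)\in U$ and
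\[
0<f_b(u)-x\le\frac{w}{w+j(w)}\,(u-x').
\]
Since $j(w)\le w$, it follows that
\begin{equation}\label{eq:contract}
G(x)\le\exp\Bigl(-\frac{x-x'}{2w}\Bigr)\,G(x').
\end{equation}

\emph{Amplification.} Call a continuous nondecreasing $F:[1,\infty)\to[1,\infty)$ \emph{attained} if, for some $k$, we have $G(z+k-\eta)\le1/F(1/\eta)$ for all $z\in U$ and $0<\eta\le1$. The function $F(n)=n$ is attained with $k=0$. By \eqref{eq:half}, constant multiples of attained functions are attained, and so is the maximum of two. So is any such function that is eventually below an attained one.

Let $F(n)\ge n$ be attained, and put $h(\zeta)=1/(16F(1/\zeta))$. This function is nondecreasing, and $h(\zeta)\le\zeta/16$. By \eqref{eq:half} there is $k$ with $G(z+k-\zeta)<h(\zeta)$ for all $z$ and $\zeta$.

Fix $z$, and consider $x=z+k+1-\zeta$ with $\eta\le\zeta<1$. The bound just stated, applied at $\zeta-h(\zeta)$, gives $b\in U$ with
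\[
h(\zeta)<w:=b+1-x<2h(\zeta).
\]
Apply \eqref{eq:contract}, replace $\zeta$ by $\zeta+j(w)$, and repeat. Starting from $\zeta=\eta$, each step adds at least $j(h(\eta))$ to $\zeta$, so after finitely many steps $\zeta\ge1$. Each step contributes a factor of at most $\exp(-j(w)/(4h(\zeta)))$. Since $h$ is nondecreasing and $G\le1$,
\[
G(z+k+1-\eta)\le\exp\Bigl(-\int_\eta^1\frac{d\zeta}{4h(\zeta)}\Bigr)=\exp\Bigl(-4\int_\eta^1F(1/\zeta)\,d\zeta\Bigr).
\]

For $F(n)=n$, this shows that $n^4$ is attained. For an attained $F(n)\ge n^4$, restrict the integral to $[\eta,2\eta]$. We obtain an attained function that is eventually at least
\[
\exp\bigl(4F(n/2)/n\bigr)\ge2^{\sqrt{F(n/2)}}.
\]
Repeating this $r\ge1$ times, starting from $n^4$, gives an attained function that is eventually at least $2_r(c_rn^2)$ for some $c_r>0$. So $2\cdot2_r(n)$ is attained.
\end{proof}

We now prove (3). Fix $r$ such that
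\[
2_r(n/3)\ge4n\cdot2_s\bigl(2^{C(n+1)}\bigr)\qquad\text{for all }n\ge4,
\]
and take $k$ from Lemma~\ref{lem:dense}. Let $d\ge1$, and suppose that the $d$-th descent has at least the terms $\alpha_0,\dots,\alpha_J$. We construct a counterexample of length at least $J$ for a number $m(d)$ that does not depend on $J$.

\paragraph{Step 1. The scales.}
Put $z_i=e_d(\alpha_i)+k$ for $i\le J$, and for all $i$ put
\[
n_i=2_{Bd+i}(3d+2),\qquad \eta_i=1/n_i,\qquad T_i=2_s\bigl((2n_i)^C\bigr),\qquad \delta_i=1/2_r(n_i/3).
\]
By induction, $2_i(3d+2)\ge d\,(i+2)!+d+2$. So $n_i\ge4\Delta_i$, and Lemma~\ref{lem:sep} gives $z_i-z_{i+1}\ge4\eta_i$. Since $n_{i+1}=2^{n_i}$, the hypothesis on $\theta$ and the choice of $r$ give
\begin{equation}\label{eq:budget}
\sum_{t\ge T_i}\theta(t)\le(\eta_i/2)^C\le\min\{j(\eta_i),\ \eta_i/2\},\qquad 2\delta_iT_{i+1}\le\eta_i/2 .
\end{equation}

\paragraph{Step 2. The teeth.}
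Stage $i$, for $i\le J$, consists of the rounds $T_i\le t<T_{i+1}$. In it we choose values $b_t\in U$ and numbers
\begin{equation}\label{eq:strip}
x_t\in[z_i+1-3\eta_i,\ z_i+1-2\eta_i],
\end{equation}
beginning at the right endpoint. Given $x_t$, the point $y=x_t-1+j^{-1}(\theta(t))$ lies in $[z_i-3\eta_i,\,z_i-\eta_i]$, by \eqref{eq:budget}. Lemma~\ref{lem:dense} gives $b_t\in U\cap(y,y+\delta_i)$. Put $w_t=b_t+1-x_t$. Then $0<w_t<\eta_i+\delta_i\le1/2$, and Lemma~\ref{lem:f}(iii) gives
\[
\theta(t)\le j(w_t)\le\theta(t)+2\delta_i .
\]
Put $x_{t+1}=x_t-j(w_t)$. By \eqref{eq:budget}, the total decrease during the stage is at most $\eta_i$. So \eqref{eq:strip} is maintained, including after the last step.

When stage $i+1$ begins, $x_{T_{i+1}}$ is reset to $z_{i+1}+1-2\eta_{i+1}$. This lowers it, since $z_i-z_{i+1}\ge4\eta_i$. Let $N=T_{J+1}-1$, so that $N\ge J$. By Lemma~\ref{lem:f}(i),
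\[
f_{b_t}(x_{t+1})\le x_t\quad(T_0\le t\le N),\qquad x_{N+1}>0 .
\]

\paragraph{Step 3. The corpus.}
Allow both symbols in each of the first $T_0-1$ rounds. Continue every resulting record by the comb that has a tooth of value $b_t$ in round $t$, for $T_0\le t\le N$. This corpus is finite.

Let $v_t$ be the value before round $t$ along the record $0^N$. Then $v_{N+1}=0$, and $v_t=f_{b_t}(v_{t+1})$ for $t\ge T_0$. Backward induction gives $v_t\le x_t=b_t+1-w_t$. By Lemma~\ref{lem:f}(ii),
\[
\ell_t\ge j(w_t)\ge\theta(t)\qquad(T_0\le t\le N).
\]
In each earlier round the two continuations have equal values. So the loss in that round is $c$, and the round adds $c$ to the value. Put
\[
m(d)=T_0+d+k+\lceil1/c\rceil .
\]
The corpus has value at most $m(d)$, and $\ell_t\ge\theta(t)/m(d)$ for all $t\le N$. The function $m(d)$ is increasing and primitive recursive.

\paragraph{Step 4. Conclusion.}
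Taking $J=L(d)$ gives $N_\theta(m(d))>L(d)$. The function $N_\theta$ is nondecreasing. Suppose that $N_\theta(m)\le F(m)$ for infinitely many $m$, where $F$ is provably total; we may take $F$ nondecreasing. Then $L(d)\le F(m(d+1))$ for infinitely many $d$, contrary to (F4). This proves the claim about growth.

Steps 1 to 3 can be carried out in $\ACA$, for all $d$ and $J$. They use Lemma~\ref{lem:dense} for one fixed $r$. Each $b_t$ is found by searching for a tree that satisfies two strict inequalities between computable reals, and the remaining inductions are arithmetical. So $\ACA$ proves that if $N'$ witnesses $\Brk(\theta)$ for $m(d)$, then the $d$-th descent stops within $N'$ steps. By (F3), $\PA$ proves that $\Brk(\theta)$ implies the totality of $L$. By (F3) and (F4), $\PA$ with true $\Pi_1$ sentences cannot prove $\Brk(\theta)$.

Finally, $\theta(t)=t^{-\beta}$ satisfies the hypothesis of (2) when $\beta\le1$, and that of (3) when $\beta>1$. \qed

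\section{Further Remarks}
\label{app:rem}

\begin{remark}[Nearly optimal machines are assured]
Let the loss be bounded and $0<\delta<1/2$. Round the optimal forecast to $0$ or $1$ whenever it lies within $\delta$ of that number. This multiplies each loss by at most $1/\varphi(1-\delta)$, and every nonzero loss is now at least $\varphi(\delta)$. So $\ACA$ proves that the rounded forecaster is eventually exact. The factor tends to $1$ as $\delta\to0$. The incompleteness thus belongs to exact optimality.
\end{remark}

\begin{remark}[What is and is not unprovable]
For each fixed $d$, the finiteness of $K_d$ is a true $\Sigma_1$ statement, so $\PA$ proves it. What $\PA$ lacks in Theorem~\ref{thm:machine} is a proof that the machine converges on all its inputs, which is the usual form of a consistency theorem. Stronger systems, such as set theory, prove Theorem~\ref{thm:exact} and $\Brk(\theta)$.
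\end{remark}

\begin{remark}[Random sources]
By Theorem~\ref{thm:exact}, each path of a corpus of finite value is determined by a finite prefix and the optimal forecaster. So there are countably many paths, and every probability measure on them is atomic. Along an atom, the conditional probability of the next symbol tends to $1$. The optimal forecaster therefore meets the Truth Condition almost surely for every process supported on the corpus. Processes whose probabilities stay away from $0$ and $1$ are not covered.
\end{remark}

\begin{openproblem}[Persistent Randomness]
Find a natural class of processes, with conditional probabilities bounded away from $0$ and $1$, whose optimal forecaster meets the Truth Condition but not provably in $\PA$.
\end{openproblem}

\end{document}
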